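\documentclass{llncs}
\usepackage{amsmath,amssymb,bm,framed}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hq}{\mathcal{H}}
\newcommand{\Neff}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tensor machines need fewer features than the effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The number of random features needed to replace a kernel machine is governed by its effective dimension $N$. Yang and Gittens asked whether optimizing over a family of features does better than sampling from it. For polynomial kernels they gave an empirical answer with \emph{Tensor Machines}, which are sums of learned products of linear forms. We prove that, for any fixed degree $q$ and \emph{every} bounded data distribution, a Tensor Machine with $\bigO(N^{1-1/q}\log N)$ products attains the kernel ridge regression objective up to a factor arbitrarily close to one. The exponent is optimal. Only one factor in each product depends on the target, so the fit is a convex problem, and on $n$ points in $\reals^d$ it takes time $\tO(ndN^{1-1/q}+nN^2)$. When the kernel eigenvalues decay like $j^{-a}$ with $a>1$, learning the features lowers the squared error of $r$ features from order $r^{-a}$ to $\bigO(r^{-aq/(q-1)})$, and the generalization rate of the kernel machine is retained with polynomially fewer features.
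\end{abstract}

\section{Introduction}

Large kernel machines are usually fit through an explicit feature map~\cite{RR07}, and the costs of training and prediction then depend on the number of features. For features chosen without reference to the target, this number is well understood. If the kernel has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ under the data distribution and $\lambda$ is the ridge parameter, the \emph{effective dimension} is
\[
 \Neff(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}.
\]
Up to logarithms, $N=\Neff(\lambda)$ well-sampled features suffice~\cite{AM15,Bach17,AKM17,RR17}. For the usual spectra no target-agnostic method does better, kernel PCA included.

Yang and Gittens~\cite{YG15} asked whether one can obtain a smaller model, at no greater cost, by optimizing the parameters of the features for the target at hand. For the kernel $\ip{\x}{\x'}^q$, the random features of Kar and Karnick~\cite{KK12} are products of $q$ random linear forms. A Tensor Machine (TM) of rank $r$ is built from $r$ such products per degree, with the forms learned. In the experiments of~\cite{YG15}, ranks of at most five were competitive with hundreds or thousands of random features. The accompanying theory bounds the Rademacher complexity of TMs of a given rank, and leaves open what rank is needed.

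A learned product has about $qd$ parameters, so one might hope for rank $N/d$. Results of this kind are known for nearly isotropic inputs~\cite{D20,GMMM21,MZ22}. In general, however, parameters need not translate into useful directions. The data may lie near a line, a subspace or a curved variety, or look different at different scales, and $d$ may be arbitrarily larger than $N$. It is not evident that any saving survives on all distributions. In this work we show that one does, and we determine its size.

\begin{framed}
\centerline{\textbf{The value of a learned feature}}
\noindent For the polynomial kernel of fixed degree $q$, on every data distribution and at every ridge parameter, $\bigO(N^{1-1/q}\log N)$ learned products of linear forms match the kernel machine, where $N$ is its effective dimension. No smaller exponent is possible.
\end{framed}

The machines we construct are simple to fit. Using only the inputs, we select a subspace of dimension $N^{1/q}$ on which polynomials are represented exactly. In each remaining product we draw $q-1$ factors at random, as Kar and Karnick do. The last factors are then found by ridge regression. One draw of the frozen factors serves all targets simultaneously (Theorem~\ref{thm:main}).

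We complement this with lower bounds, and find the exact order of the worst-case error under the standard capacity condition (Theorems~\ref{thm:lower} and~\ref{thm:sharp}). We show that the construction can be carried out from samples, with the generalization bound of the kernel machine (Theorem~\ref{thm:gen}). Finally, we show that fitting costs no more, up to logarithms, than fitting $N$ Kar--Karnick features (Theorem~\ref{thm:time}). Our constants grow exponentially with $q$, and our guarantees concern this convex procedure, not the nonconvex solvers used in~\cite{YG15}.

\section{Prior Work}

The benchmark throughout is kernel ridge regression,
\begin{equation}\label{eqn:krr}
 \mathrm{OPT}_\lambda(y)=\min_{f\in\Hq}\ \|y-f\|_\mu^2+\lambda\|f\|_\Hq^2 .
\end{equation}
Here $\Hq$ is the reproducing kernel Hilbert space, $y$ is the target, and $\|\cdot\|_\mu$ is the $L^2$ norm for a distribution $\mu$, which may be a population or the uniform distribution on a training set.

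One line of work approximates the kernel independently of $y$. Leverage score sampling gives Nystr\"om and random feature maps of size $\bigO(N\log N)$~\cite{AM15,Bach17,AKM17}, and Rudi and Rosasco~\cite{RR17} derive the corresponding learning rates. For polynomial kernels, Ahle et al.~\cite{AKK20} reach size $\tO(N)$ with an oblivious sketch, and Beretta and Musco~\cite{BM26} show that Kar--Karnick features themselves embed subspaces with nearly linear dimension. All these methods are subject to the eigenvalue lower bound recalled in Theorem~\ref{thm:lower}.

A second line learns the features. Livni et al.~\cite{LSS14} fit quadratic and cubic networks greedily. Blondel et al.~\cite{BIFU16} exploit the convexity of low-rank tensor models in each factor, and observe that few learned features match kernel ridge regression. Greedy arguments approximate any polynomial of unit norm to squared error $\lambda$ with rank $1/\lambda$~\cite{dlVKKV05,ERV22}; this is never below $\Neff(\lambda)$. Barzilai~\cite{B26} separates learned from fixed features in the distribution-free setting, for a particular Boolean hypothesis class.

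Our exponent has two classical antecedents. For matrices, a feasible semidefinite program with $n$ equality constraints has a solution of rank $\bigO(\sqrt n)$~\cite{Bar95,Pat98}. That bound counts exact constraints and does not involve a spectrum. In approximation theory, sums of $r$ products of $q$ univariate functions improve the linear approximation exponent of mixed smoothness classes by the factor $q/(q-1)$; see Bazarkhanov and Temlyakov~\cite{BT15} and the earlier work of Temlyakov discussed there. In that setting the measure is a product measure, so the eigenfunctions are themselves products.

Closest to our method are the analyses of tangent features $\phi(\x)\x$ with $\phi$ random. Daniely~\cite{D20} gains a factor $d$ over the Monte Carlo bound when the input covariance is $\bigO(1/d)$ in every direction. Ghorbani et al.~\cite{GMMM21} and Montanari and Zhong~\cite{MZ22} show that, for uniform inputs on the sphere, a tangent feature is worth about $d$ scalar ones. For arbitrary distributions, the available bounds ask for as many tangent features as scalar features~\cite{NM25}. We know of no earlier guarantee that is polynomially below the effective dimension on every distribution. To obtain one, we combine tangent features with exact treatment of a few directions, a device familiar from trace estimation~\cite{MMMW21}. The main issue is how to choose those directions.

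\section{Tensors and the effective dimension}

Fix $q\ge2$, let $\mu$ be supported in the unit ball of $\reals^d$, and let $k(\x,\x')=\ip{\x}{\x'}^q$. Inhomogeneous kernels are treated in Remark~\ref{rem:inhom}. We regard tensors as vectors, with the Euclidean norm, and write $\x^{(q)}=\x\otimes\cdots\otimes\x$. A tensor $\T$ determines the polynomial $f_\T(\x)=\ip{\T}{\x^{(q)}}$, and $\|f\|_\Hq$ is the least norm of a tensor with $f_\T=f$. Following~\cite{YG15}, a Tensor Machine of rank $r$ is a function of the form
\[
 \omega^0+\ip{\om^1}{\x}+\sum_{p=2}^q\sum_{i=1}^r\prod_{j=1}^p\ip{\om_j^{p,i}}{\x}.
\]
Our constructions for $k$ use only the terms with $p=q$. Our lower bounds allow all of them.

Let $\Phi$ be the map $\T\mapsto f_\T\in L^2(\mu)$. The integral operator of $k$ is $L=\Phi\Phi^*$. It has the same nonzero eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ as
\[
 C=\Phi^*\Phi=\E\,\x^{(q)}(\x^{(q)})^T ,
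\]
and we pad this sequence with zeros. Put
\[
 h_\lambda(t)=\frac{t}{t+\lambda},\qquad \Pi=h_\lambda(C),\qquad \Neff(\lambda)=\tr\Pi .
\]
The function $h_\lambda$ is operator monotone and operator concave on $[0,\infty)$. If $\z$ is a feature map and $L_\z$ is the integral operator of $\ip{\z(\x)}{\z(\x')}$, then
\begin{equation}\label{eqn:ridge}
 \min_\w\ \|y-\ip{\w}{\z}\|_\mu^2+\lambda\|\w\|^2=\lambda\ip{y}{(L_\z+\lambda I)^{-1}y}_\mu .
\end{equation}
The same formula with $L$ in place of $L_\z$ gives $\mathrm{OPT}_\lambda(y)$.

For a set $A$ of modes, $\tr_A$ denotes the partial trace over those modes. It is the linear map that sends $X\otimes Y$ to $(\tr X)Y$ when $X$ acts on the modes in $A$. It preserves the trace and the semidefinite order $\preceq$.

\section{Split feature maps}

Let $U\subseteq\reals^d$ be a subspace of dimension $m$, let $P$ be the orthogonal projection onto $U$, and let $Q=I-P$. Given an integer $s$, draw independent vectors $\om_{ijl}$ of uniform random signs, and for $i\le s$ and $j\le q$ form the products of $q-1$ linear forms
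\[
 \phi_{ij}(\x)=\prod_{l=1}^{j-1}\ip{\om_{ijl}}{P\x}\prod_{l=j+1}^{q}\ip{\om_{ijl}}{\x}.
\]
The \emph{split feature map} is
\begin{equation}\label{eqn:split}
 \z(\x)=\Big((P\x)^{(q)},\ \big(s^{-1/2}\phi_{ij}(\x)\,Q\x\big)_{i\le s,\,j\le q}\Big).
\end{equation}
It is unbiased for every $U$: with $a=\ip{P\x}{P\x'}$ and $b=\ip{\x}{\x'}$,
\[
 \E\ip{\z(\x)}{\z(\x')}=a^q+\sum_{j=1}^qa^{j-1}(b-a)b^{q-j}=b^q .
\]
A linear function of the first block of $\z$ is a sum of at most $m^{q-1}$ monomials of degree $q-1$ in the coordinates of $U$, each multiplied by a linear form. A linear function of any other block is $\phi_{ij}$ multiplied by a linear form. Hence every function $\ip{\w}{\z}$ is a Tensor Machine of rank
\begin{equation}\label{eqn:rank}
 r=m^{q-1}+qs ,
\end{equation}
and $\w$ affects just one factor of each product.

It remains to choose $U$. The variance of the random blocks involves the partial traces of $\Pi$ over all sets of randomized modes. These act on several modes at once, whereas $U$ lives in a single mode. For a general positive semidefinite $\Pi$ this is a real obstacle. For example, let $\vu=d^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$ and $\Pi=\vu\vu^T\otimes I$. Then $\tr_{\{3\}}\Pi\preceq B\otimes I$ forces $\tr B\ge d\tr\Pi$.

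We avoid the obstacle by consulting the kernels of \emph{lower} degree. For $2\le p\le q$ define
\begin{gather}
 C_p=\E\,\|\x\|^{2(q-p)}\,\x^{(p)}(\x^{(p)})^T,\qquad
 B_p=\tr_{\{2,\dots,p\}}h_\lambda(C_p),\notag\\
 B=\sum_{p=2}^q\binom{q-1}{p-1}2^{p-1}B_p,\qquad \beta(U)=\|QBQ\| .\label{eqn:B}
\end{gather}
Thus $B$ is a $d\times d$ matrix, and the last norm is the spectral norm.

\begin{lemma}\label{lem:sandwich}
For $2\le p\le q$ we have $\Pi\preceq h_\lambda(C_p)\otimes I$ and $\tr h_\lambda(C_p)\le\Neff(\lambda)$. In particular, $\tr B\le3^{q-1}\Neff(\lambda)$.
\end{lemma}

So passing to a lower degree gives an upper bound on $\Pi$ at no cost in trace. The two statements are forms of the reduction and majorization criteria for separable quantum states~\cite{HH99,NK01}. We will take $U$ to be a leading eigenspace of $B$.

\section{Approximation Error}

Our main result is that the split feature map can replace the kernel in~\eqref{eqn:krr}.

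\begin{theorem}\label{thm:main}
Let $\mu$ be any distribution on the unit ball of $\reals^d$. Let $\lambda>0$, $\varepsilon,\delta\in(0,1)$ and $N\ge\max\{1,\Neff(\lambda)\}$. For any subspace $U$, if
\[
 s\ge3\max\{1,\beta(U)\}\,\varepsilon^{-2}\ln(8N/\delta),
\]
then with probability at least $1-\delta$ we have $L_\z+\lambda I\succeq(1-\varepsilon)(L+\lambda I)$. On this event,
\[
 \min_\w\ \|y-\ip{\w}{\z}\|_\mu^2+\lambda\|\w\|^2\le\frac{\mathrm{OPT}_\lambda(y)}{1-\varepsilon}
 \qquad\text{for all }y\in L^2(\mu).
\]
If $U$ is spanned by the leading $\min\{d,\lfloor N^{1/q}\rfloor\}$ eigenvectors of $B$ and $s$ is the least admissible integer, then every $\ip{\w}{\z}$ is a Tensor Machine of rank
\[
 r\le2q\,3^q\,\varepsilon^{-2}N^{1-1/q}\ln(8N/\delta).
\]
\end{theorem}

The proof shows that $\beta(U)$ bounds the matrix variance of the random blocks, and then applies a one-sided Bernstein inequality. All proofs are given in the appendix.

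\begin{remark}\label{rem:inhom}
Consider a kernel $\sum_{p=0}^qa_p\ip{\x}{\x'}^p$ with $a_p\ge0$, such as $(1+\ip{\x}{\x'})^q$, whose effective dimension at $\lambda$ is at most $N$. Each summand has effective dimension at most $qN$ at $\lambda/q$. Keep the summands of degrees $0$ and $1$ exactly, apply Theorem~\ref{thm:main} to each of the others with ridge $\lambda/q$ and failure probability $\delta/q$, and add the operator inequalities. The conclusion of the theorem follows, with rank $\bigO_q(\varepsilon^{-2}N^{1-1/q}\log(2N/\delta))$.
\end{remark}

\begin{remark}
Symmetry is used only to give all modes the same $B$ and $U$. For a product of $q$ different bounded finite-dimensional kernels, let $C_J$ be the partial trace of $C$ over the modes outside $J$. Give mode $j$ the leading eigenspace of $\sum_{\emptyset\ne A\not\ni j}2^{|A|}\tr_Ah_\lambda(C_{A\cup\{j\}})$. The same proof then yields the same bound on the CP rank of the weight tensor, under any joint distribution of the $q$ factors.
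\end{remark}

To compare learned and sampled features, define
\begin{align*}
 e_{\rm TM}(r,\mu)&=\sup_{\|f\|_\Hq\le1}\ \inf_{g\text{ a TM of rank }r}\|f-g\|_\mu^2,\\
 e_{\rm agn}(r,\mu)&=\inf_{\mathcal V}\ \sup_{\|f\|_\Hq\le1}\E\,\dist_\mu(f,\mathcal V)^2 .
\end{align*}
The second infimum is over all random subspaces $\mathcal V\subseteq L^2(\mu)$ of dimension at most $r$. It covers every target-agnostic choice of $r$ features, including choices that know $\mu$ and use features other than products.

\begin{theorem}\label{thm:lower}
For every $\mu$ on the unit ball of $\reals^d$ and every $r\ge1$,
\[
 e_{\rm agn}(r,\mu)\ge\tfrac12\,\sigma_{2r}\qquad\text{and}\qquad e_{\rm TM}(r,\mu)\ge\tfrac14\,\sigma_{40q^3rd}.
\]
\end{theorem}

The first bound is standard. The second comes from counting sign patterns, as in~\cite{W68,M99}, and places no restriction on the size of the weights. It says that a learned product is never worth more than $\bigO_q(d)$ fixed features.

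Theorem~\ref{thm:main} reaches this limit on symmetric data. If $\mu$ is invariant under signed permutations of the coordinates, then $B$ is a multiple of $I$, and $U=\{0\}$ gives $e_{\rm TM}\le2\lambda$ at rank $\bigO_q((1+N/d)\log2N)$. By Theorem~\ref{thm:lower} this rank is optimal up to the logarithm whenever $\Omega(N)$ eigenvalues exceed $8\lambda$.

For general data we use the usual capacity condition~\cite{CDV07,RR17}. Let $\mathcal M_\gamma$ be the class of distributions on unit balls, of any dimension, such that $\Neff(t)\le t^{-\gamma}$ for all $t>0$. A constant in front of $t^{-\gamma}$ can be removed by rescaling the inputs.

\begin{theorem}\label{thm:sharp}
For $0<\gamma<1$ and $r\ge1$, with constants depending only on $q$ and $\gamma$,
\[
 \sup_{\mu\in\mathcal M_\gamma}e_{\rm agn}(r,\mu)\asymp r^{-\frac1\gamma}
 \qquad\text{and}\qquad
 \sup_{\mu\in\mathcal M_\gamma}e_{\rm TM}(r,\mu)\asymp r^{-\frac1\gamma\cdot\frac q{q-1}} .
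\]
\end{theorem}

In particular, the exponent $1-1/q$ in Theorem~\ref{thm:main} cannot be lowered, even if all factors are optimized. The separation is not confined to a worst case. On \emph{any} distribution with $\sigma_j\lesssim j^{-a}$ for some $a>1$ and $\sigma_{2r}\gtrsim r^{-a}$, Theorems~\ref{thm:lower} and~\ref{thm:sharp} give $e_{\rm agn}\gtrsim r^{-a}$ and $e_{\rm TM}\lesssim r^{-aq/(q-1)}$. For quadratic kernels, learning the features doubles the exponent.

\section{Generalization Error}

We now suppose that $\mu$ is known only through samples. Let $(\x,y)$ be random, with $\x\sim\mu$ and $|y|\le1$. Write $\mathcal R(f)=\E(f(\x)-y)^2$, and let $[f]$ denote $f$ clipped to $[-1,1]$.

\begin{theorem}\label{thm:gen}
Let $0<\lambda\le1$, let $J$ be the largest integer with $4^J\lambda\le1$, and suppose that bounds $N_\ell\ge\max\{1,\Neff(4^\ell\lambda)\}$ are given for $0\le\ell\le J$. From at most $3/\lambda$ unlabeled points one can construct a random feature map $\z$ such that every $\ip{\w}{\z}$ is a Tensor Machine of rank
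\[
 r\le22\,q\,3^q\sum_{\ell=0}^JN_\ell^{1-1/q},
\]
and the following holds. Given $n$ further independent labeled points, let $\hat f=\ip{\hat\w}{\z}$, where $\hat\w$ minimizes $\sum_{i=1}^n(y_i-\ip{\w}{\z(\x_i)})^2+(n+1)\lambda\|\w\|^2$. Then
\[
 \E\,\mathcal R([\hat f])\le\min_{f\in\Hq}\big\{\mathcal R(f)+4\lambda\|f\|_\Hq^2\big\}+\frac{8\,\Neff(\lambda)}{n+1}.
\]
\end{theorem}

The feature map concatenates one split map for each scale $4^\ell\lambda$, and each scale corrects the error left by the previous one. The rank is always $\bigO_q(N_0^{1-1/q}\log(2/\lambda))$ if we take $N_\ell=N_0$, and under the capacity condition the sum is geometric.

Suppose that $\mu\in\mathcal M_\gamma$ and that the regression function lies in the unit ball of $\Hq$. The choice $\lambda=n^{-1/(1+\gamma)}$ gives excess risk $\bigO(n^{-1/(1+\gamma)})$, which is the rate of exact kernel ridge regression~\cite{CDV07}, at rank
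\[
 r=\bigO\big(n^{\frac{\gamma}{1+\gamma}\left(1-\frac1q\right)}\big).
\]
Random features with leverage score sampling reach this rate with $\bigO(n^{\gamma/(1+\gamma)}\log n)$ features~\cite{RR17}. By Theorem~\ref{thm:sharp}, neither exponent can be reduced if the model class, before clipping, is to contain a function this accurate.

\section{Computational Cost}

Fitting $N$ Kar--Karnick features to $n$ points costs $\bigO(ndN+nN^2)$ for fixed $q$~\cite{YG15}. The direct computation of $B$ inverts kernel matrices and is far more expensive. It can be avoided, because one can cheaply sample vectors whose covariance is close to $B_p$, and their span is a good choice of $U$. Below, $\tO$ hides factors polylogarithmic in $n$ and $d$.

\begin{theorem}\label{thm:time}
Fix $q\ge2$ and $\varepsilon\in(0,1)$. Let $\mu$ be uniform on $n$ points in the unit ball of $\reals^d$, and suppose that $\lambda>0$ and a bound $N$ with $\max\{1,\Neff(\lambda)\}\le N\le n$ are given. There is a randomized algorithm with running time
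\[
 \tO\big(ndN^{1-1/q}+nN^2\big)
\]
that constructs a feature map from the inputs, solves ridge regression on it for given labels $y$, and returns the predictor as a Tensor Machine of rank $\tO(N^{1-1/q})$. With probability at least $0.9$, its ridge objective is at most $\mathrm{OPT}_\lambda(y)/(1-\varepsilon)$ for every $y$.
\end{theorem}

Compared with $N$ Kar--Karnick features, the cost of forming the features, the number of stored weights and the cost of a prediction all fall by a factor of $N^{1/q}$, and the cost of the linear solve is unchanged, up to logarithms. This is the comparison posed in~\cite{YG15}. We do not claim a gain in running time over sketches whose features are not products of linear forms, such as that of~\cite{AKK20}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

The split feature map is linear in $\x^{(q)}$. Write $\z(\x)=Z^T\x^{(q)}$, with $Z$ read off from~\eqref{eqn:split}, and put $S=ZZ^T$. Then $L_\z=\Phi S\Phi^*$, and $S$ is the average of $s$ independent copies of
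\[
 X=P^{\otimes q}+\sum_{j=1}^qX_j,\qquad
 X_j=\Big(\bigotimes_{l<j}P\om_{jl}\om_{jl}^TP\Big)\otimes Q\otimes\Big(\bigotimes_{l>j}\om_{jl}\om_{jl}^T\Big).
\]
The mean of $X_j$ is $R_j=P^{\otimes(j-1)}\otimes Q\otimes I^{\otimes(q-j)}$. The projections $P^{\otimes q},R_1,\dots,R_q$ are mutually orthogonal and sum to $I$, so $\E X=I$. Theorem~\ref{thm:main} follows from the variance bound and the concentration inequality below.

\begin{theorem}\label{thm:var}
For every subspace $U$, we have $\E\,(X-I)\Pi(X-I)\preceq\beta(U)\,I$.
\end{theorem}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_s$ be i.i.d.\ positive semidefinite matrices with mean $M\preceq I$. Suppose that $\E(Y_1-M)^2\preceq\beta M$ and $\tr M\le N$, where $\beta,N\ge1$. If $\varepsilon,\delta\in(0,1)$ and $s\ge3\beta\varepsilon^{-2}\ln(8N/\delta)$, then $\frac1s\sum_iY_i\succeq M-\varepsilon I$ with probability at least $1-\delta$.
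\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
The matrix $Y=\Pi^{1/2}X\Pi^{1/2}$ is positive semidefinite with mean $\Pi$, and $\E(Y-\Pi)^2\preceq\beta(U)\Pi$ by Theorem~\ref{thm:var}. By Lemma~\ref{lem:conc}, with probability at least $1-\delta$,
\[
 \Pi^{1/2}S\Pi^{1/2}\succeq\Pi-\varepsilon I .
\]
The singular value decomposition of $\Phi$ gives $\Phi=(L+\lambda I)^{1/2}W\Pi^{1/2}$ with $W$ a partial isometry. Conjugating by $(L+\lambda I)^{1/2}W$, we obtain $L_\z\succeq L-\varepsilon(L+\lambda I)$, which is the operator inequality claimed. Inverting it and using~\eqref{eqn:ridge} gives the bound on the objective.

For the stated choice of $U$, either $Q=0$ or $\beta(U)$ is the $(m+1)$st eigenvalue of $B$. In the latter case Lemma~\ref{lem:sandwich} gives
\[
 \beta(U)\le\frac{\tr B}{m+1}\le3^{q-1}N^{1-1/q}.
\]
Thus $s\le3^q\varepsilon^{-2}N^{1-1/q}\ln(8N/\delta)+1$. Since $m^{q-1}\le N^{1-1/q}$, the bound on the rank follows from~\eqref{eqn:rank}. \qed
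\end{proof}

\begin{proof}[of Theorem~\ref{thm:var}]
Fix a tensor $\T$ and let $\T_j=R_j\T$. The matrices $X_j-R_j$ are independent and centered, and $X_j=X_jR_j$, so
\begin{equation}\label{eqn:sumj}
 \E\|\Pi^{1/2}(X-I)\T\|^2=\sum_{j=1}^q\E\|\Pi^{1/2}(X_j-R_j)\T_j\|^2 .
\end{equation}
Fix $j$. Put $F_l=P(\om_{jl}\om_{jl}^T-I)P$ for $l<j$, and $F_l=\om_{jl}\om_{jl}^T-I$ for $l>j$. For a set $A$ of modes not containing $j$, let $F_A=\bigotimes_{l\in A}F_l$. Expanding the tensor product gives
\[
 (X_j-R_j)\T_j=\sum_{\emptyset\ne A\not\ni j}(F_A\otimes I_{A^c})\T_j .
\]
The terms are uncorrelated, because the $F_l$ are independent and centered.

For a sign vector $\om$ and any matrix $H$,
\[
 \E\ip{\om\om^T-I}{H}^2=\sum_{a<b}(H_{ab}+H_{ba})^2\le2\|H\|_F^2 .
\]
Since $\|PHP\|_F\le\|H\|_F$, each $F_l$, regarded as a vector, has second moment matrix at most $2I$. The second moment matrix of $F_A$ is the tensor product of these, so it is at most $2^{|A|}I$.

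For a tensor $\vu$, let $\vu_{[A]}$ be its flattening with rows indexed by the modes in $A$. Then $\ip{\vu}{(F_A\otimes I_{A^c})\T_j}=\ip{F_A}{\vu_{[A]}(\T_j)_{[A]}^T}$, and therefore
\begin{align*}
 \E\ip{\vu}{(F_A\otimes I_{A^c})\T_j}^2&\le2^{|A|}\big\|\vu_{[A]}(\T_j)_{[A]}^T\big\|_F^2\\
 &=2^{|A|}\ip{\T_j}{(I_A\otimes\tr_A\vu\vu^T)\T_j}.
\end{align*}
Summing over the columns $\vu$ of $\Pi^{1/2}$ and over $A$, we find
\[
 \E\|\Pi^{1/2}(X_j-R_j)\T_j\|^2\le\sum_{\emptyset\ne A\not\ni j}2^{|A|}\ip{\T_j}{(I_A\otimes\tr_A\Pi)\T_j}.
\]
Let $|A|=p-1$. Both $\Pi$ and $C_p$ are invariant under permutations of their modes. Hence Lemma~\ref{lem:sandwich} bounds $\Pi$ by the operator that acts as $h_\lambda(C_p)$ on the modes $A\cup\{j\}$ and as the identity on the others. Taking $\tr_A$ shows that $I_A\otimes\tr_A\Pi\preceq B_p^{[j]}$, where the superscript means that the matrix acts on mode $j$ alone. There are $\binom{q-1}{p-1}$ such sets $A$, so the last sum is at most $\ip{\T_j}{B^{[j]}\T_j}$. Because $Q^{[j]}\T_j=\T_j$, this is at most $\beta(U)\|\T_j\|^2$. Substituting in~\eqref{eqn:sumj} and using $\sum_j\|\T_j\|^2\le\|\T\|^2$ completes the proof. \qed
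\end{proof}

\begin{proof}[of Lemma~\ref{lem:sandwich}]
We have $\x^{(q-p)}(\x^{(q-p)})^T\preceq\|\x\|^{2(q-p)}I$, so $C\preceq C_p\otimes I$. Operator monotonicity gives $\Pi\preceq h_\lambda(C_p\otimes I)=h_\lambda(C_p)\otimes I$.

For the trace bound, Carath\'eodory's theorem lets us replace $\mu$, without changing $C$ or $C_p$, by finitely many atoms $\x_a$ with masses $\mu_a$. An atom at the origin can be ignored. Let $K$ and $K'$ be the Gram matrices of the vectors $\sqrt{\mu_a}\,\x_a^{(q)}$ and $\sqrt{\mu_a}\,\|\x_a\|^{q-p}\x_a^{(p)}$. They have the same nonzero eigenvalues as $C$ and $C_p$, respectively. Let $D_l$ be the diagonal matrix whose $a$th entry is the $l$th coordinate of the unit vector $(\x_a/\|\x_a\|)^{(q-p)}$. Then $K=\sum_lD_lK'D_l$ and $\sum_lD_l^2=I$. Jensen's operator inequality~\cite{HP03} gives $h_\lambda(K)\succeq\sum_lD_lh_\lambda(K')D_l$, and taking traces yields $\Neff(\lambda)\ge\tr h_\lambda(C_p)$. Finally, the coefficients in~\eqref{eqn:B} sum to $3^{q-1}-1$. \qed
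\end{proof}

\begin{proof}[of Lemma~\ref{lem:conc}]
We use the intrinsic Bernstein inequality~\cite[Theorem 7.7.1]{T15}. If $G_i$ are independent centered symmetric matrices with $G_i\preceq bI$ and $\sum_i\E G_i^2\preceq V$, and $v=\|V\|$, then for $t\ge\sqrt v+b/3$,
\[
 \Pr\Big[\lambda_{\max}\Big(\sum_iG_i\Big)\ge t\Big]\le\frac{4\tr V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
Take $G_i=(M-Y_i)/s$ and $b=1/s$. Let $V=(\beta/s)M'$, where $M'$ is $M$ with one largest eigenvalue raised to $1$. Then $v=\beta/s$ and $\tr V/v\le2N$. The value $t=\varepsilon$ is admissible because $s\ge6\beta/\varepsilon^2$, and the bound is at most $8N\exp(-s\varepsilon^2/(3\beta))\le\delta$. \qed
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sharp}}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $u_j$ be orthonormal eigenfunctions of $L$. For $\sigma_j>0$ the functions $\sqrt{\sigma_j}\,u_j$ have orthonormal representatives in $\Hq$. In each bound we may assume that the eigenvalue appearing is positive.

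Any subspace $\mathcal V$ of dimension at most $r$ satisfies $\sum_{j\le2r}\dist_\mu(u_j,\mathcal V)^2\ge r$. Hence some $j\le2r$ has $\E\,\dist_\mu(\sqrt{\sigma_j}\,u_j,\mathcal V)^2\ge\sigma_{2r}/2$.

For the second bound, let $\nu=q^2rd$ and $M=40q\nu$. A TM $g$ of rank $r$ has at most $\nu$ parameters, and each $\ip{g}{u_j}_\mu$ is a polynomial of degree at most $q$ in them. By Warren's theorem, in the form of~\cite[Corollary 2.1]{GJ95}, $M\ge\nu$ polynomials of degree at most $q$ in $\nu$ variables take at most $(8eqM/\nu)^\nu$ sign patterns in $\{-1,0,1\}^M$. Here this number is
\[
 (320eq^2)^\nu<e^{5q\nu}=e^{M/8},
\]
since $q\ge2$. By Hoeffding's inequality, a uniformly random $\bm\xi\in\{\pm1\}^M$ differs from a fixed pattern in fewer than $M/4$ places with probability at most $e^{-M/8}$. So some $\bm\xi$ differs from all the patterns in at least $M/4$ places. The target $f=\sqrt{\sigma_M/M}\sum_{j\le M}\xi_ju_j$ has $\|f\|_\Hq\le1$. For any $g$, each place of disagreement contributes at least $\sigma_M/M$ to $\|f-g\|_\mu^2$. \qed
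\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
\emph{Upper bounds.} The leading $r$ eigenfunctions give $e_{\rm agn}\le\sigma_{r+1}$. If $\sigma_{r+1}>0$, then $(r+1)/2\le\Neff(\sigma_{r+1})\le\sigma_{r+1}^{-\gamma}$, so $e_{\rm agn}\le(2/r)^{1/\gamma}$. Next, apply Theorem~\ref{thm:multi} below with $N_\ell=(4^\ell\lambda)^{-\gamma}$. For every $\lambda\le1$ it gives $e_{\rm TM}\le4\lambda$ at rank $\bigO_{q,\gamma}(\lambda^{-\gamma(1-1/q)})$. Solving for $\lambda$ proves the claim for large $r$, and $e_{\rm TM}\le1$ covers the remaining values.

\emph{Lower bounds.} Let $\x=c\,d^{-1/(2\gamma)}\bm\xi$, where $\bm\xi$ is uniform on $\{\pm1\}^d$ and $c^{2q}q!=e^{-1/\gamma}$. Then $\|\x\|\le1$. With $\xi_A=\prod_{a\in A}\xi_a$, we have
\[
 \ip{\bm\xi}{\bm\xi'}^q=\sum_{A\subseteq\{1,\dots,d\}}n_A\,\xi_A\xi'_A ,
\]
where $n_A$ counts the words of length $q$ in which exactly the letters of $A$ occur an odd number of times. Thus $n_A=0$ for $|A|>q$, and $n_A\le q!\,d^{q-|A|}$ otherwise, with equality when $|A|=q$. The functions $\xi_A$ are orthonormal, so the eigenvalues are $\sigma_A=c^{2q}d^{-q/\gamma}n_A$, and $\sigma_A^\gamma\le e^{-1}d^{-|A|}$. Since $h_t(\sigma)\le(\sigma/t)^\gamma$,
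\[
 \Neff(t)\le t^{-\gamma}\sum_A\sigma_A^\gamma\le t^{-\gamma}e^{-1}(1+1/d)^d\le t^{-\gamma}.
\]
So this distribution lies in $\mathcal M_\gamma$, and $\binom dq$ of its eigenvalues equal $e^{-1/\gamma}d^{-q/\gamma}$. Now apply Theorem~\ref{thm:lower}. For $e_{\rm agn}$, take the least $d$ with $\binom dq\ge2r$, which is $\bigO_q(r^{1/q})$. For $e_{\rm TM}$, take the least $d\ge1$ with $\binom dq\ge40q^3rd$, which is $\bigO_q(r^{1/(q-1)})$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}

We first describe the feature map. For each $\ell\le J$, independently, let $t_\ell=4^\ell\lambda$ and draw $\lceil1/t_\ell\rceil$ unlabeled points. This uses at most $\sum_\ell2/t_\ell\le3/\lambda$ points in all. Form the matrix~\eqref{eqn:B} for their empirical distribution at ridge $t_\ell$, and let $U_\ell$ be spanned by its leading $\min\{d,\lfloor N_\ell^{1/q}\rfloor\}$ eigenvectors. Let $\z_\ell=Z_\ell^T\x^{(q)}$ be the split feature map with subspace $U_\ell$ and $s_\ell=\lceil64\cdot3^{q-1}N_\ell^{1-1/q}\rceil$. Finally, set
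\[
 \z=\big(2^{-(\ell+1)/2}\z_\ell\big)_{0\le\ell\le J}.
\]
Summing~\eqref{eqn:rank} over $\ell$ gives the stated rank. Moreover, $\E\ip{\z(\x)}{\z(\x')}=\theta\,k(\x,\x')$ with $\theta=1-2^{-J-1}$.

\begin{theorem}\label{thm:multi}
For each $f\in\Hq$ there is a random vector $\w$, determined by $f$, $\mu$ and the draws above, such that $g=\ip{\w}{\z}$ satisfies $\E g=f$ and
\[
 \E\big[\|f-g\|_\mu^2+\lambda\|\w\|^2\big]\le4\lambda\|f\|_\Hq^2 .
\]
\end{theorem}

Its proof uses the fact that a small sample suffices to choose the subspace.

\begin{lemma}\label{lem:sample}
Let $t>0$ and $N\ge\max\{1,\Neff(t)\}$. Let $B$ and $\hat B$ be the matrices~\eqref{eqn:B} at ridge $t$ for $\mu$ and for the empirical distribution of $n_0\ge1/t$ independent points. If $U$ is spanned by the leading $\min\{d,\lfloor N^{1/q}\rfloor\}$ eigenvectors of $\hat B$, then $\E\|QBQ\|\le4\cdot3^{q-1}N^{1-1/q}$.
\end{lemma}

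\begin{proof}[of Theorem~\ref{thm:gen}]
We use a leave-one-out argument of the kind found in~\cite{FW02,MVZ21}. Take $n+1$ labeled points, let $\hat K$ be their Gram matrix under $\z$, and let $\Lambda=(n+1)\lambda$. Let $e_i$ be the residuals of ridge regression with penalty $\Lambda$ on all of them, and let $\eta_i\in[0,1)$ be the diagonal entries of $h_\Lambda(\hat K)$. When point $i$ is left out, its residual is $e_i/(1-\eta_i)$. The squared error $c_i$ of the clipped leave-one-out prediction therefore satisfies $(1-\eta_i)^2c_i\le e_i^2$ and $c_i\le4$. It follows that $c_i\le e_i^2+2\eta_ic_i\le e_i^2+8\eta_i$. By exchangeability,
\[
 \E\,\mathcal R([\hat f])=\frac{\E\sum_ic_i}{n+1}\le\frac{\E\sum_ie_i^2}{n+1}+\frac{8\,\E\tr h_\Lambda(\hat K)}{n+1}.
\]
Fix $f\in\Hq$, and take $\w$ and $g$ from Theorem~\ref{thm:multi}. They are independent of the labeled points, so optimality of the ridge fit bounds the first term by $\E[\mathcal R(g)+\lambda\|\w\|^2]$. Since $\E g=f$, we have $\E\mathcal R(g)=\mathcal R(f)+\E\|f-g\|_\mu^2$. The first term is thus at most $\mathcal R(f)+4\lambda\|f\|_\Hq^2$.

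Let $K$ be the kernel matrix of the $n+1$ points, and let $\hat C$ be the empirical version of $C$. Applying concavity first to $\z$ and then to the points gives
\[
 \E\tr h_\Lambda(\hat K)\le\E\tr h_\Lambda(\theta K)\le\E\tr h_\Lambda(K)=\E\tr h_\lambda(\hat C)\le\Neff(\lambda),
\]
which bounds the second term. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:multi}]
Let $S_\ell=Z_\ell Z_\ell^T$ and $\Pi_\ell=h_{t_\ell}(C)$. The $S_\ell$ are independent, with mean $I$. Theorem~\ref{thm:var}, applied conditionally on $U_\ell$, and Lemma~\ref{lem:sample} give
\begin{equation}\label{eqn:contract}
 \E\,(I-S_\ell)\Pi_\ell(I-S_\ell)\preceq\frac{4\cdot3^{q-1}N_\ell^{1-1/q}}{s_\ell}\,I\preceq\frac1{16}I .
\end{equation}
By scaling, assume that $f=f_{\T_0}$ with $\|\T_0\|=\|f\|_\Hq=1$. Define recursively
\[
 \mathbf D_\ell=(I-S_\ell)\T_\ell,\qquad\T_{\ell+1}=\Pi_\ell\mathbf D_\ell,\qquad\mathbf E_\ell=(I-\Pi_\ell)\mathbf D_\ell ,
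\]
so that $\T_\ell=S_\ell\T_\ell+\mathbf E_\ell+\T_{\ell+1}$. The identity $\Pi_\ell^2+t_\ell^{-1}(I-\Pi_\ell)C(I-\Pi_\ell)=\Pi_\ell$ shows that
\[
 \|\T_{\ell+1}\|^2+t_\ell^{-1}\|f_{\mathbf E_\ell}\|_\mu^2=\ip{\mathbf D_\ell}{\Pi_\ell\mathbf D_\ell}.
\]
As $\T_\ell$ is independent of $S_\ell$, induction with~\eqref{eqn:contract} yields
\[
 \E\|\T_\ell\|^2\le16^{-\ell},\qquad\E\|f_{\mathbf E_\ell}\|_\mu^2\le t_\ell16^{-\ell-1}=\lambda4^{-\ell-2}.
\]
Let $\w$ have blocks $2^{(\ell+1)/2}Z_\ell^T\T_\ell$. Then $g$ is the polynomial of the tensor $\sum_\ell S_\ell\T_\ell$. Since $\E\T_\ell=0$ for $\ell\ge1$, we have $\E g=f$. Also,
\[
 \E\|\w\|^2=\sum_\ell2^{\ell+1}\E\|\T_\ell\|^2\le\tfrac{16}7<3 .
\]
Finally, $f-g=\sum_\ell f_{\mathbf E_\ell}+f_{\T_{J+1}}$, and $\|f_\T\|_\mu\le\|\T\|$ for all $\T$. The choice of $J$ gives $2^{-J-1}<\sqrt\lambda$. By Minkowski's inequality,
\[
 \big(\E\|f-g\|_\mu^2\big)^{1/2}\le\sqrt\lambda\sum_{\ell\ge0}2^{-\ell-2}+4^{-J-1}\le\sqrt\lambda .
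\]
Adding the two estimates proves the theorem. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sample}]
Fix $p$. The empirical version of $C_p$ is $\hat C_p=\sum_{i\le n_0}\va_i\va_i^T$, where the vectors $\va_i=n_0^{-1/2}\|\x_i\|^{q-p}\x_i^{(p)}$ are independent and $\|\va_i\|^2\le t$. Write $\hat B_p$ for the corresponding partial trace. We prove three estimates.

First, concavity and Lemma~\ref{lem:sandwich} give $\E\tr\hat B_p\le\tr h_t(C_p)\le N$.

Second, $B_p\preceq2\,\E\hat B_p$. Indeed, expanding $\|h_t(\hat C_p)^{1/2}(\vv-(\hat C_p+tI)\vu)\|^2\ge0$ gives, for all $\vu$ and $\vv$,
\[
 \ip{\vv}{h_t(\hat C_p)\vv}\ge2\ip{\vv}{\hat C_p\vu}-\ip{\vu}{(\hat C_p^2+t\hat C_p)\vu}.
\]
By independence, $\E\hat C_p^2\preceq C_p^2+tC_p$. Choosing $\vu=(C_p+2tI)^{-1}\vv$ and taking expectations yields $\E h_t(\hat C_p)\succeq h_{2t}(C_p)\succeq\frac12h_t(C_p)$. Now take partial traces.

Third, $\E\|\hat B_p-\E\hat B_p\|_F^2\le N$. Let $G=(\hat C_p+tI)^{-1}$, and let $G_i$ be the same matrix with the term $\va_i\va_i^T$ removed. The removal lowers $h_t(\hat C_p)=I-tG$ by the positive semidefinite matrix $t(G_i-G)$. By the Sherman--Morrison formula and $tG_i\preceq I$, its trace is
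\[
 \frac{t\|G_i\va_i\|^2}{1+\ip{\va_i}{G_i\va_i}}\le\frac{\ip{\va_i}{G_i\va_i}}{1+\ip{\va_i}{G_i\va_i}}=\ip{\va_i}{G\va_i}=:\eta_i\le1 .
\]
Its partial trace is positive semidefinite with the same trace, so $\hat B_p$ changes by at most $\eta_i$ in Frobenius norm. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM13} states that $\operatorname{Var}F\le\sum_i\E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th point. Applied to each entry, it gives
\[
 \E\|\hat B_p-\E\hat B_p\|_F^2\le\E\sum_i\eta_i^2\le\E\sum_i\eta_i=\E\tr h_t(\hat C_p)\le N .
\]

Summing over $p$ with the coefficients in~\eqref{eqn:B}, we obtain $B\preceq2\hat B+2\|\hat B-\E\hat B\|_F\,I$ and $\E\|\hat B-\E\hat B\|_F\le3^{q-1}\sqrt N$. The choice of $U$ gives $\|Q\hat BQ\|\le N^{-1/q}\tr\hat B$. Hence $\E\|QBQ\|\le2\cdot3^{q-1}(N^{1-1/q}+\sqrt N)$, and $\sqrt N\le N^{1-1/q}$ because $q\ge2$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}

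We use the following sketch~\cite[Theorem 3]{AKK20}. Fix $p\ge1$ and $\varepsilon'\in(0,1)$. Suppose that $n$ points in $\reals^D$ have a degree-$p$ kernel matrix $K$ with $\tr h_\Lambda(K)\le N$. An oblivious random linear map, applied to their $p$th tensor powers in time $\tO(nN+nD)$, produces an $n\times\tO(N)$ matrix $F$ such that
\[
 (1-\varepsilon')(K+\Lambda I)\preceq FF^T+\Lambda I\preceq(1+\varepsilon')(K+\Lambda I)
\]
with probability $1-1/\mathrm{poly}(n)$. For $p=1$ the map is a sparse matrix. By padding with zero points, the failure probability can be made smaller than any fixed constant. Let $\Lambda=n\lambda$, and allow failure probability $\delta=1/(100q)$ in each of the $2q$ random steps below.

\emph{Finding the subspace.} For $2\le p\le q$, let $K_p$ be the degree-$p$ kernel matrix of the rescaled points $\|\x_a\|^{q/p-1}\x_a$. By Lemma~\ref{lem:sandwich}, $\tr h_\Lambda(K_p)=\tr h_\lambda(C_p)\le N$. For a positive semidefinite $n\times n$ matrix $G$, consider the random vector
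\[
 \vv=\sum_{a=1}^n(G^{1/2}\bm\xi)_a\,\|\x_a\|^{q-p}\prod_{l=2}^p\ip{\om_l}{\x_a}\;\x_a ,
\]
where $\bm\xi,\om_2,\dots,\om_p$ are independent sign vectors. Its second moment matrix is
\[
 B_p(G)=\sum_{a,b}G_{ab}\,\|\x_a\|^{q-p}\|\x_b\|^{q-p}\ip{\x_a}{\x_b}^{p-1}\x_a\x_b^T .
\]
This expression is linear in $G$, and positive semidefinite when $G$ is, so it is monotone in $G$. If $\Psi$ has rows $\|\x_a\|^{q-p}\x_a^{(p)}$, then $h_\lambda(C_p)=\Psi^T(K_p+\Lambda I)^{-1}\Psi$. Taking the partial trace shows that $B_p=B_p((K_p+\Lambda I)^{-1})$.

Sketch $K_p$ with $\varepsilon'=1/2$ and take $G=(FF^T+\Lambda I)^{-1}$. Then $\tilde B=B_p(G)$ satisfies $\frac23B_p\preceq\tilde B\preceq2B_p$. A thin singular value decomposition of $F$ costs $\tO(nN^2)$, after which each copy of $\vv$ costs $\tO(nN+nd)$.

Put $\tau=2N^{1-1/q}$ and $\vu=(\tilde B+\tau I)^{-1/2}\vv$. The mean of $\vu\vu^T$ is $M=h_\tau(\tilde B)$, and $\tr M\le2N/\tau=N^{1/q}$. Every linear function of $\vu$ is multilinear in $p$ independent sign vectors. By the iterated Khintchine inequality, its fourth moment is at most $3^p$ times the square of its second moment. The Cauchy--Schwarz inequality then gives, for every vector $\va$,
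\[
 \ip{\va}{\E(\vu\vu^T)^2\va}=\sum_i\E\,u_i^2\ip{\va}{\vu}^2\le3^qN^{1/q}\ip{\va}{M\va}.
\]
Apply Lemma~\ref{lem:conc} with accuracy $1/2$. With probability $1-\delta$, the average of $\vv\vv^T$ over $\bigO(N^{1/q}\log2N)$ copies dominates $\tilde B-\frac12(\tilde B+\tau I)$. A unit vector $\va$ orthogonal to all these copies therefore has $\ip{\va}{\tilde B\va}\le\tau$, and so $\ip{\va}{B_p\va}\le3N^{1-1/q}$.

Let $U$ be the span of the copies drawn for all $p$. Then $m=\tO(N^{1/q})$ and $\beta(U)\le3^qN^{1-1/q}$. Drawing and orthonormalizing the copies takes time $\tO(ndN^{1/q}+nN^2)$.

\emph{Fitting.} Form the split feature map on $U$ with the value of $s$ that Theorem~\ref{thm:main} prescribes for accuracy $\varepsilon/2$ and this bound on $\beta(U)$. By~\eqref{eqn:rank} its rank is $r=\tO(N^{1-1/q})$. With its first block written in a basis of $U$, it has $m^q+qsd\le rd$ coordinates, and it is evaluated on all points in time $\bigO(nrd)$.

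Let $\hat K$ be its Gram matrix and $K$ the kernel matrix. With probability $1-\delta$, Theorem~\ref{thm:main} gives $\hat K+\Lambda I\succeq(1-\varepsilon/2)(K+\Lambda I)$. Since $\E\hat K=K$, concavity and Markov's inequality show that $\tr h_\Lambda(\hat K)\le100N$ with probability at least $0.99$. Apply the sketch with $p=1$, this bound and $\varepsilon'=\varepsilon/2$ to the vectors $\z(\x_a)$. We obtain $\tO(N)$ features $\Theta\z$ whose Gram matrix $\bar K$ satisfies $\bar K+\Lambda I\succeq(1-\varepsilon)(K+\Lambda I)$.

Ridge regression on these features takes time $\tO(nN^2)$, and by~\eqref{eqn:ridge} its objective is at most $\mathrm{OPT}_\lambda(y)/(1-\varepsilon)$ for every $y$. If $\bar\w$ is the solution, the predictor is $\ip{\Theta^T\bar\w}{\z}$. This is a Tensor Machine of rank $r$, whose factors are read off in time $\tO(rd+N)$. The total failure probability is at most $2q\delta+0.01<0.1$. \qed

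\end{document}
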